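\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\rcast}{\mathrm{rcast}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bJ}{\mathbf{J}}

\begin{document}

\title{Randomized Connectivity Needs $\Omega(\log\log n)$ Rounds in the\\
Broadcast Congested Clique with Logarithmic Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
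\maketitle

\begin{abstract}
In the broadcast congested clique, each of the $n$ nodes of a graph knows its own
neighbors and, in every round, sends one message which all nodes receive. The total edge
capacity of an algorithm is the sum, over its rounds, of the maximum message length.
Jurdzi\'nski and Nowicki solved connectivity in this model in $O(\log n/\log\log n)$ rounds
with $O(\log n)$-bit messages, and asked how the number of rounds and the capacity are related.
For randomized algorithms with such messages, the known lower bounds did not exclude even
two rounds.

We prove that every $R$-round algorithm which decides connectivity with error at most $1/3$
has total edge capacity at least $\log^3 n/2^{O(R)}$, even with public random bits.
Hence connectivity requires $\Omega(\log\log n)$ rounds with messages of $O(\log n)$ bits,
and also with messages of $\log^{3-\varepsilon}n$ bits for any fixed $\varepsilon>0$.
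The capacity bound is tight for every constant $R$: a constant number of adaptive rounds
saves at most a constant factor over the one-round sketch of Ahn, Guha and McGregor.
It also follows that, with $O(\log n)$-bit messages, connectivity is asymptotically slower
in the broadcast model than when a node may send two different messages per round.
\end{abstract}

\section{Introduction}

The congested clique is a network of $n$ nodes in which every two nodes can exchange a short
message in each synchronous round. In the \emph{unicast} variant, a node chooses its message
separately for each recipient. In the \emph{broadcast} variant, all recipients get the same
message. Graph connectivity is a basic test of the power of both.

In the unicast variant, connectivity takes $O(1)$ rounds with messages of $O(\log n)$ bits
\cite{JN18,Nowicki21}. In the broadcast variant, a single round suffices if the nodes share
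random bits and may send $O(\log^3 n)$ bits each \cite{AGM12}, and this length is optimal for
one round \cite{NY19,Yu21}. One could hope for much shorter messages when there are a few
rounds, since a node can then discard the edges which have turned out to be useless. We show
that this hope fails. Bringing the message length down to $O(\log n)$ takes
$\Omega(\log\log n)$ rounds.

\subsection{The model}

We use the notation of \cite{BARR16,JN17}. In the model $\rcast(n,r,b)$ there are $n$ nodes,
a message has at most $b$ bits (the \emph{bandwidth}), and a node sends at most $r$ distinct
messages in a round (the \emph{range}). The broadcast congested clique is the case $r=1$.
Unless stated otherwise, all algorithms below have range $1$. Local computation is unlimited,
and randomized algorithms may use both private and public random bits.

\paragraph{The connectivity problem}
The input is an undirected graph on the set of IDs $[n]=\{1,\ldots,n\}$. At the start, a node
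knows $n$, its ID and the IDs of its neighbors. An algorithm \emph{decides connectivity} if,
for every input, node $1$ reports correctly whether the graph is connected with probability
at least $2/3$. An algorithm after which the nodes know the connected components, a spanning
forest or a minimum spanning forest solves this problem as well.

\paragraph{Complexity measures}
We count the number $R$ of rounds and the \emph{total edge capacity}
$B=\beta_1+\cdots+\beta_R$ of \cite{JN17}, where $\beta_i$ is the largest length of a message
which can be sent in round $i$. Silence counts as the empty message. Thus $B\le Rb$.

An algorithm is \emph{normal} if all messages of round $i$ have exactly $\beta_i$ bits and the
answer is a function of the broadcast messages and the public random bits. The next fact is
proved in the Appendix.

\begin{fact}\label{f:normal}
Let $n\ge3$. If connectivity is decided in $R$ rounds with capacity $B$, then $B\ge 1$, and for
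every $n'\le n$ a normal algorithm decides connectivity of $n'$-node graphs in $R+1$ rounds
with capacity at most $3B$.
\end{fact}

\subsection{Related work}

The range parameter is due to Becker et al.\ \cite{BARR16}. For range $1$, Montealegre and
Todinca \cite{MT16} gave a deterministic $O(R)$-round connectivity algorithm with bandwidth
$O(n^{1/R}\log n)$. Jurdzi\'nski and Nowicki \cite{JN17} gave a deterministic
$O(\log n/\log\log n)$-round algorithm with bandwidth $O(\log n)$. Its capacity is
$O(\log^2n/\log\log n)$, so sufficiently many rounds do improve on the capacity $O(\log^3n)$
of the one-round sketch of Ahn, Guha and McGregor \cite{AGM12}. Building on \cite{GP16},
Jurdzi\'nski and Nowicki also found connected components with range $2$ in $O(\log^*n)$ rounds
and capacity $O(\log n)$, with high probability. They left open the relationship between
adaptiveness and capacity, and the round complexity of connectivity for range $1$.

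Pai and Pemmaraju \cite{PP19} proved that $\Omega((\log n)/b)$ rounds are needed for
deterministic connectivity and for randomized computation of components. They observed that
the usual two-party cut argument cannot give more, as a partition into components has an
$O(n\log n)$-bit description. This limit also applies to the recent two-party bounds of Zhang
\cite{Zhang26}. The closest results to ours concern one round. Nelson and Yu \cite{NY19}
proved that spanning forest needs messages of $\Omega(\log^3n)$ bits, and Yu \cite{Yu21}
extended this to connectivity. Robinson and Tan \cite{RT26} obtained polynomial one-round
bounds for very small error probability. We know of no earlier bound which excludes a
two-round randomized algorithm with bandwidth $O(\log n)$.

Alon et al.\ \cite{ANRW15} used round elimination for matching, in a model where each edge is
seen by only one of its ends. Assadi, Kol and Zhang \cite{AKZ22} carried the method over to the
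broadcast congested clique, for maximal independent set and matching. These problems need
messages of polynomial length in any constant number of rounds. An argument for connectivity
has to be more delicate, since it must stop working at $O(\log^3n)$ bits.

\subsection{Our results}

We prove that, for an absolute constant $C$ and all large $n$, every $R$-round randomized
broadcast algorithm which decides connectivity has total edge capacity
\[
B\ \ge\ \frac{\log^3 n}{C^{R}}
\]
(Theorem~\ref{t:main}). For bandwidth at most $\log^{3-\varepsilon}n$, with $\varepsilon>0$
fixed, this gives $\Omega(\log\log n)$ rounds. For every constant $R$, it shows that the optimal
capacity with public random bits is $\Theta(\log^3n)$. Together with the algorithm of
\cite{JN17}, it separates range $1$ from range $2$ for connectivity at logarithmic bandwidth.

The main new ingredient is a gadget which is attached to a node $v$, does not change
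connectivity, and makes the first round nearly independent of the other edges of $v$.
Several parts of the proof adapt earlier ideas. Hiding edges among leaves, and sharing a small
set of nodes between many instances, come from \cite{NY19}; the averaging step for shared nodes
is as in \cite{AKZ22}. Our decoys are instances of a variant of the decision problem studied
by Yu \cite{Yu21}. The proof of Lemma~\ref{l:stable} alternates adaptive and random
disclosure of coordinates, as in \cite{KNPWWY17,Yu21}, but we need a conclusion which survives
random deletions. The final simulation uses rejection sampling with public candidates,
cf.\ \cite{HJMR10}. Apart from textbook information theory, the lower bound is self-contained.

\section{Terminology and tools for the analysis of a single message}\label{s:tools}

Logarithms are binary, except for $\ln$. We write $\law(\xi\mid Y)$ for a conditional
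distribution, $\tv$ for total variation distance and $\MI$ for mutual information.
The following standard fact is also proved in the Appendix.

\begin{fact}\label{f:info}
\begin{enumerate}[label=(\alph*),noitemsep,topsep=0pt]
\item If $\xi_1,\ldots,\xi_d$ are independent given $Y$ and $h$ has at most $2^k$ values, then
$\sum_i\MI(\xi_i;h\mid Y)\le k$.
\item The random variable $\delta=\tv(\law(h\mid\xi,Y),\law(h\mid Y))$ satisfies
$\E\delta^2\le\frac12\MI(\xi;h\mid Y)$. In particular, $\E\delta\le\sqrt{\MI(\xi;h\mid Y)}$.
\end{enumerate}
\end{fact}

One step of round elimination relates graphs with $N$ nodes to graphs with $n=N^{660}$ nodes.
Until Section~\ref{s:iterate}, we assume that $N$ exceeds a large absolute constant, and we put
\begin{gather*}
T=N^{20},\qquad Q=T^5,\qquad n=T^{33},\qquad \cN=\{3,\ldots,n\},\\
\gamma=N^{-3},\qquad K=\lceil N^3\ln N\rceil,\qquad p_k=(1-\gamma)^k .
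\end{gather*}
Note that $p_k\ge 1/(2N)$ for $k\le K$. The letter $\ell$ denotes a message length, and we
always assume
\[
\ell\le\log^3N .
\]

A \emph{thinning} of a set is obtained by deleting each element independently with probability
$\gamma$. Let $\zeta^+$ be the following distribution on subsets of $[T]$: choose $k$ uniformly
from $\{0,\ldots,K-1\}$ and then include each element independently with probability $p_k$.
Let $\zeta$ be the distribution of a thinning of a set drawn from $\zeta^+$.

\subsection{Adding one neighbor}

If many neighbors of a node are subject to random deletion, its message hardly reacts to one
more neighbor.

\begin{proposition}\label{p:noise}
Let $g$ map subsets of $\cN$ to $\{0,1\}^\ell$. Let $y=(y_0,\ldots,y_d)$ be uniform in
$\cN^{d+1}$, let $P$ be an independent thinning of $[d]$, and let $y_P=\{y_i: i\in P\}$. Then
\[
\eta(y)=\tv\big(\law(g(y_P)\mid y),\ \law(g(y_P\cup\{y_0\})\mid y)\big)
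\quad\text{satisfies}\quad
\E\eta\le\sqrt{\frac{\ell}{\gamma(d+1)}} .
\]
\end{proposition}
\begin{proof}
Let $\chi_0,\ldots,\chi_d$ be independent bits, each equal to $0$ with probability $\gamma$, and
let $h=g(\{y_i:\chi_i=1\})$. By symmetry and Fact~\ref{f:info}(a),
$\MI(\chi_0;h\mid y)\le\ell/(d+1)$. The laws of $h$ given $y$ and $\chi_0=0$, and given $y$ and
$\chi_0=1$, are at distance $(1-\gamma)\eta$ and $\gamma\eta$, respectively, from
$\law(h\mid y)$. Fact~\ref{f:info}(b) gives $\gamma(1-\gamma)\E\eta^2\le\ell/(2(d+1))$, and
$1-\gamma\ge1/2$.
\end{proof}

\subsection{Good sets of positions}

Fix a function $f:\cN^T\to\{0,1\}^\ell$. One should think of $f(z)$ as the message of a node
whose neighbors are listed in $z$. For $Z\subseteq[T]$, let
\[
\rho_z(Z)=\Pr[f(z')=f(z)],
\]
where $z'$ agrees with $z$ outside $Z$ and has independent uniform entries on $Z$.
The number $\rho_z(Z)$ is positive, it is determined by $f(z)$ and the entries of $z$ outside
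$Z$, and $\rho_z(\emptyset)=1$. We call $Z$ \emph{good} for $(f,z)$ if
\begin{equation}\label{e:good}
\rho_z(Z\setminus J)\le T^{3|J|}\rho_z(Z)\qquad\text{for all }J\subseteq Z .
\end{equation}
Informally, an observer who knows the message and the entries outside $Z$ cannot guess any
group of the remaining entries much better than at random.

Suppose that the entries on $Z$ are taken from one of two random tables. The next proposition
says that, when $Z$ is good, the message does not tell which table was used.

\begin{proposition}\label{p:tables}
Fix $f$, a set $Z\subseteq[T]$ and $w\in\cN^{[T]\setminus Z}$. For a table
$a\in\cN^{[T]\times[Q]}$ and $q\in[Q]^Z$, let $z(a,q)$ be equal to $w$ outside $Z$ and to
$a_{t,q_t}$ at each $t\in Z$. For uniform $q$, put
\[
\nu_a(M)=\Pr_q\big[f(z(a,q))=M\text{ and $Z$ is good for }(f,z(a,q))\big].
\]
If $a,a'$ are independent uniform tables, then
$\E\sum_M|\nu_a(M)-\nu_{a'}(M)|\le 3/\sqrt T$.
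\end{proposition}
\begin{proof}
Let $\pi(M)$ be the probability of $f(z)=M$ when $z$ equals $w$ outside $Z$ and is uniform on
$Z$. Let $\nu(M)=\E\nu_a(M)$, so that $\nu(M)\le\pi(M)$.

The number $\E\nu_a(M)^2$ is the probability that the event defining $\nu_a(M)$ holds for two
independent choices $q,q'$ and the same random $a$. Fix $q,q'$ and let
$J=\{t\in Z:q_t=q'_t\}$. Then $z(a,q)$ is uniform on $Z$, and $z(a,q')$ arises from it by
drawing the entries on $Z\setminus J$ again. If $J=\emptyset$, both events hold with
probability $\nu(M)^2$. Otherwise, by \eqref{e:good}, they hold with probability at most
$\nu(M)\,T^{3|J|}\pi(M)$. A given set $J$ occurs with probability at most $Q^{-|J|}$. Hence
\[
\mathrm{Var}\,\nu_a(M)\le\pi(M)^2\big((1+T^3/Q)^T-1\big)\le 2\pi(M)^2/T .
\]
Thus $\E\sum_M|\nu_a(M)-\nu(M)|\le\sqrt{2/T}$. The same holds for $a'$, and $2\sqrt2<3$.
\end{proof}

\subsection{Stable sets of positions}

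We call $Z^+\subseteq[T]$ \emph{stable} for $(f,z)$ if a thinning of $Z^+$ is good for $(f,z)$
with probability at least $1-N^{-2}$. No short message can avoid stable sets altogether.
This is the step which determines the threshold $\log^3N$.

\begin{lemma}\label{l:stable}
Let $f:\cN^T\to\{0,1\}^\ell$ be any function, with $\ell\le\log^3N$. If $z$ is uniform in $\cN^T$
and $Z^+\sim\zeta^+$ is independent of $z$, then $Z^+$ is stable for $(f,z)$ with probability
at least $1/N$.
\end{lemma}
\begin{proof}
Give each $t\in[T]$ an independent integer \emph{lifetime} $\tau_t$ with
$\Pr[\tau_t\ge k]=p_k$ for all $k\ge0$, and let $A_k=\{t:\tau_t\ge k\}$. For $k$ uniform in
$\{0,\ldots,K-1\}$, the set $A_k$ has distribution $\zeta^+$.

We compare these sets with a sequence from which violations of \eqref{e:good} are removed.
Let $Y_0=[T]$. For $i=0,\ldots,K$, let $J_i=\emptyset$ if $Y_i$ is good. Otherwise, let $J_i$
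be the lexicographically first subset of $Y_i$ which violates \eqref{e:good} for $Z=Y_i$;
this subset is nonempty. Put
\begin{equation}\label{e:rec}
Y_{i+1}=(Y_i\setminus J_i)\cap A_{i+1}\quad\text{for }i<K,\qquad Y_{K+1}=\emptyset .
\end{equation}
Thus $Y_k=A_k\setminus(J_0\cup\cdots\cup J_{k-1})$ for $k\le K$. Let $s=\sum_{i=0}^K|J_i|$.

\medskip\noindent\textbf{Few positions are removed.}
We claim that
\begin{equation}\label{e:few}
\E s\le(\ell+2)/\log T .
\end{equation}
First consider fixed sets $Z'\subseteq Z$, and condition on $f(z)$ and the entries of $z$
outside $Z$. By Bayes' rule, each possible value of the entries on $Z\setminus Z'$ has
probability $|\cN|^{-|Z\setminus Z'|}\rho_z(Z')/\rho_z(Z)$. So the conditional expectation of
$\rho_z(Z)/\rho_z(Z')$ is at most $1$.

Now fix the lifetimes. Call an arbitrary sequence $\bJ=(J_0,\ldots,J_K)$ \emph{admissible} if
$J_i\subseteq Y_i$ for all $i$, where the sets $Y_i$ are computed from $\bJ$ by \eqref{e:rec}.
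For a fixed admissible sequence, let $|\bJ|=\sum_i|J_i|$ and
\[
\Psi_{\bJ}(z)=\prod_{i=0}^K\frac{\rho_z(Y_i\setminus J_i)}{\rho_z(Y_{i+1})} .
\]
The factors preceding the $i$th one are determined by $f(z)$ and the entries outside
$Y_i\setminus J_i$. Applying the previous paragraph for $i=K,K-1,\ldots,0$, we get
$\E_z\Psi_{\bJ}(z)\le1$.

For the sequence which the process actually chooses, we have
$\rho_z(Y_i\setminus J_i)\ge T^{3|J_i|}\rho_z(Y_i)$ for all $i$. The product telescopes, and
gives $\Psi_{\bJ}(z)\ge T^{3s}\rho_z([T])$. The sets of an admissible sequence are disjoint,
and $K+1\le T$. Therefore
\[
\E_z\big[T^{s}\rho_z([T])\big]\le\sum_{\bJ\text{ admissible}}T^{-2|\bJ|}\,\E_z\Psi_{\bJ}(z)
\le\Big(1+\frac{K+1}{T^2}\Big)^T\le e .
\]
The quantity $-\E_z\log\rho_z([T])$ is the entropy of $f(z)$, which is at most $\ell$.
Jensen's inequality now gives \eqref{e:few}.

\medskip\noindent\textbf{The set $Y_k$ is usually stable.}
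Let $k<K$. Given $z,Y_0,\ldots,Y_k$, the set $Y_{k+1}$ is a thinning of $Y_k\setminus J_k$.
If $J_k=\emptyset$ and $Y_k$ is not stable, then $J_{k+1}\ne\emptyset$ with conditional
probability more than $N^{-2}$. Hence
\[
\Pr[Y_k\text{ is not stable}]\le\E|J_k|+N^2\,\E|J_{k+1}| .
\]
For uniform $k\in\{0,\ldots,K-1\}$, this probability is at most $2N^2\E s/K\le1/4$.

\medskip\noindent\textbf{The sets $Y_k$ and $A_k$ coincide often enough.}
Given $z,Y_0,\ldots,Y_k$, the lifetimes are still independent. For $t\in J_i$ with $i<k$, the
only condition on $\tau_t$ is $\tau_t\ge i$, so $t\notin A_k$ with probability $1-p_{k-i}$.
Thus $A_k=Y_k$ with conditional probability $\exp(-\lambda_k)$, where
\[
\lambda_k=\sum_{i<k}|J_i|\ln\frac1{1-p_{k-i}} .
\]
Expanding the logarithm, we obtain
\[
\sum_{d\ge1}\ln\frac1{1-p_d}=\sum_{j\ge1}\frac1{j\,((1-\gamma)^{-j}-1)}
\le\sum_{j\ge1}\frac1{j^2\gamma}<\frac2\gamma .
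\]
For uniform $k$, this and \eqref{e:few} give
\[
\E\lambda_k\le\frac{2\,\E s}{\gamma K}\le\frac{2(\log^3N+2)}{20\log N\,\ln N}\le0.21\ln N .
\]
By Markov's inequality, $\lambda_k\le0.84\ln N$ with probability at least $3/4$. So with
probability at least $1/2$ this bound holds and $Y_k$ is stable. Both events are determined by
$k,z,Y_0,\ldots,Y_k$. Consequently $A_k$ is stable with probability at least
$\frac12N^{-0.84}\ge1/N$.
\end{proof}

\section{Hiding a graph from the first round}\label{s:hide}

In this section we embed an $N$-node graph in an $n$-node graph so that the first round of an
algorithm says almost nothing about it. We first give the construction. Then we analyze a
single cloud, which is its basic part, and finally all clouds of one node.

\subsection{The construction}

Let $v$ be a node of the small graph. By Proposition~\ref{p:noise}, many additional random
neighbors would mask the true neighbors in the message of $v$. But the new neighbors speak too.
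Suppose that they form a gadget which is joined to the rest of the graph only through $v$, so
that connectivity is unchanged. If the nodes send linear sketches \cite{AGM12}, then the sum of
the sketches of $v$ and its gadget is a sketch of the true edges of $v$. The mask is gone.

We therefore make it uncertain \emph{which nodes belong to the gadget}. The new neighbors of
$v$ lie in cliques called clouds. Each cloud has many decoys, and a decoy is attached either to
this cloud or to a common cloud outside the gadget. A decoy cannot always tell the network
where it is attached, since these edges are hidden among edges to leaves. A cloud cannot report
on all its decoys, and it cannot distinguish $v$ from a decoy. We will deduce that some cloud of
$v$ reveals almost nothing about its edges to $v$. These edges provide the mask.

Let $\cG_N$ be the class of graphs on $[N]$ in which every node lies in the component of node
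$1$ or in the component of node $2$. Such a graph is connected iff these two components are
equal. Put
\[
L=N^2,\qquad U=W=T^7 .
\]
A \emph{cloud} is a clique of $TQ=T^6$ nodes, called \emph{hubs}, indexed by $[T]\times[Q]$.
A \emph{random pattern} is the set $\sigma=\{(t,q_t):t\in Z\}$, where $Z\sim\zeta$ and $q$ is
independent and uniform in $[Q]^T$. We call $Z$ the \emph{row set} of $\sigma$. To
\emph{attach} a node to a cloud by $\sigma$ means to join it to the hubs indexed by $\sigma$.
Given a distribution $\mu$ on $\cG_N$, Algorithm~\ref{a:extend} generates the large graph.
All its random choices are independent.

\begin{algorithm}[h]
\caption{Extend$(\mu)$}\label{a:extend}
\begin{algorithmic}[1]
\State create nodes $1$ and $2$ and the \emph{common cloud}; join its hubs to node $1$
\For{each $i\in[W]$}\Comment{copy $i$}
  \State draw $G_i\sim\mu$ and place it on new \emph{real} nodes $(i,v)$, $v\in[N]$
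  \State join $(i,1)$ to node $1$; join $(i,2)$ to a new node, the $i$th \emph{connector}
  \For{each $v\in[N]$ and $j\in[L]$}
    \State create a \emph{private cloud}; attach its \emph{owner} $(i,v)$ to it by a random pattern
    \For{each $u\in[U]$}
      \State create a \emph{decoy} of this cloud; draw a random pattern $\sigma$ with row set $Z$
      \State by a fair coin, attach the decoy by $\sigma$ to the private or to the common cloud
      \State for each $t\in[T]\setminus Z$, create a \emph{leaf} joined only to the decoy
    \EndFor
  \EndFor
\EndFor
\State draw a uniform $i^*\in[W]$; join connector $i^*$ to node $2$ and the other connectors to node $1$
\State give each node other than $1$ and $2$ a uniform ID from $\cN$
\State for each unused ID, create a node with this ID joined only to node $1$
\end{algorithmic}
\end{algorithm}

An outcome is \emph{proper} if all IDs are distinct and all patterns are nonempty. Let
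$\mathrm{ext}(\mu)$ be the distribution of the resulting graph on $[n]$, conditioned on a proper
outcome.

\begin{proposition}\label{p:proper}
The outcome is proper with probability at least $1-1/N$. A proper outcome is a graph in
$\cG_n$, and it is connected iff $G_{i^*}$ is connected.
\end{proposition}
\begin{proof}
At most $T^{16}$ nodes receive random IDs, and there are fewer patterns than that. The
probability of an improper outcome is thus at most
$T^{32}/(2|\cN|)+T^{16}\exp(-T/(2N))\le1/N$.

In a proper outcome, a private cloud, the decoys attached to it and their leaves form a
connected set whose only outside neighbor is the owner. The same holds for the common cloud,
with node $1$ in place of the owner. For $i\ne i^*$, both $(i,1)$ and $(i,2)$ are connected to
node $1$, and node $1$ separates copy $i$ from copy $i^*$. Finally, $(i^*,1)$ is adjacent to node
$1$, and node $2$ is reached only from $(i^*,2)$ through its connector. Since every $G_i$
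belongs to $\cG_N$, both claims follow.
\end{proof}

\paragraph{The view of the first round}
Fix a deterministic normal algorithm for $n$ nodes whose first messages have $\ell\le\log^3N$
bits. Let $F(x,A)$ be the first message of a node with ID $x$ whose neighbors have the set $A$
of IDs. We extend $F$ arbitrarily to the case $x\in A$. First messages are then defined for all
outcomes, and \emph{we do not condition on properness in the analysis}. For $z\in\cN^T$, let
$f_x(z)=F(x,\{z_1,\ldots,z_T\})$. We use the following random variables.
\begin{itemize}[noitemsep]
\item The \emph{layout} $\Lambda$ lists the ID of every real node, connector and hub.
\item The \emph{card} of a decoy consists of its ID, its row set $Z$, the IDs of its leaves
(indexed by $[T]\setminus Z$) and its first message.
\item The \emph{record} of a private cloud consists of the cards of its $U$ decoys and the first
messages of its hubs.
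\item For a real node $v$ of a given copy, $X_v\subseteq[N]$ is its set of neighbors in that
copy, $S_v$ is the list of its $L$ patterns, $\Gamma_v$ is the list of the records of its $L$
clouds, and $M_v$ is its first message.
\item For $i\in[W]$, the variable $\Pi_i$ lists the pairs $(\Gamma_v,M_v)$ of copy $i$, and
$S^i$ lists the variables $S_v$ of copy $i$. The variable $\Pi_0$ lists the first messages of
the hubs of the common cloud.
\end{itemize}
The \emph{view} is $\cV=(i^*,\Lambda,\Pi_0,\Pi_1,\ldots,\Pi_W)$. It determines all IDs, and
hence the neighborhoods of the leaves, the connectors, the nodes with unused IDs, and nodes
$1$ and $2$. So the view determines \emph{all} messages of the first round.

\subsection{What a cloud reveals about its owner}

Consider one private cloud. Let $a$ and $a'$ be the tables of IDs of this cloud and of the
common cloud. For fixed $a,a'$, let $\Phi(x,\sigma)$ be the distribution of the record when the
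owner has ID $x$ and is attached by $\sigma$. The distribution $\Phi_0=\Phi(x,\emptyset)$ does not
depend on $x$.

\begin{lemma}\label{l:cloud}
Let $a,a'$, $x\in\cN$ and $q\in[Q]^T$ be uniform and let $Z\sim\zeta$, all independently. Put
$\sigma=\{(t,q_t):t\in Z\}$, $z=(a_{t,q_t})_{t\in[T]}$ and $\Delta=\tv(\Phi(x,\sigma),\Phi_0)$.
Then
\[
\E\big[\Delta\cdot\one\{Z\text{ is good for }(f_x,z)\}\big]\le N^{-4}.
\]
\end{lemma}
\begin{proof}
Let $\tilde z$ agree with $z$ on $Z$ and have new independent uniform entries outside $Z$.
We first show that
\begin{equation}\label{e:fresh}
\E\big[\Delta\cdot\one\{Z\text{ is good for }(f_x,\tilde z)\}\big]\le N^{-9}.
\end{equation}

Consider an experiment in which the owner is replaced by one more decoy, numbered $0$, with ID
$x$ and pattern $\sigma$. It has its own coin and leaves. For $u=0,\ldots,U$, let $c_u$ be the
card of decoy $u$. Let $\xi_u$ be its pattern if it is attached to the private cloud, and
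$\xi_u=\emptyset$ otherwise. Let $h$ be the $T^6\ell$ bits sent by the private hubs.

Fix $a,a'$. The pairs $(c_u,\xi_u)$ are independent and identically distributed, and $h$ is a
symmetric function of these pairs. Given all the cards, the variables $\xi_u$ are independent.
By Fact~\ref{f:info}(a) and symmetry,
\[
\MI(\xi_0;c_1,\ldots,c_U,h\mid c_0)=\MI(\xi_0;h\mid c_0,\ldots,c_U)
\le\frac{T^6\ell}{U+1}\le\frac\ell T .
\]
The law of the record $(c_1,\ldots,c_U,h)$ given $(c_0,\xi_0)$ is $\Phi(x,\xi_0)$. Let
$\bar\Phi(c_0)$ be its law given $c_0$ alone, and let
$\delta(c_0,\xi)=\tv(\Phi(x,\xi),\bar\Phi(c_0))$. Fact~\ref{f:info}(b) gives
$\E\,\delta(c_0,\xi_0)\le\sqrt{\ell/T}$.

Now average over $a,a'$ as well. Write $\E_{\rm pr}$ and $\E_{\rm co}$ for expectations given
that the coin of decoy $0$ selects the private or the common cloud. We have shown that
\begin{equation}\label{e:two}
\E_{\rm pr}\,\delta(c_0,\sigma)+\E_{\rm co}\,\delta(c_0,\emptyset)\le2\sqrt{\ell/T}.
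\end{equation}
List the neighbors of decoy $0$ by their indices $t\in[T]$. Let $\chi$ indicate that $Z$ is good
for $f_x$ and this list. Under $\E_{\rm pr}$ the list is $\tilde z$, so the left side of
\eqref{e:fresh} equals $\E_{\rm pr}[\chi\Delta]$.

Condition on $x$, $Z$ and the IDs $w$ of the leaves of decoy $0$; these are independent of
$a,a'$. In the notation of Proposition~\ref{p:tables} for $f=f_x$, the expectation of
$\chi\,\delta(c_0,\emptyset)$ given $a,a'$ is $\sum_M\nu_a(M)\,\delta((x,Z,w,M),\emptyset)$ in the
private case. In the common case it is the same sum with $\nu_{a'}$ in place of $\nu_a$. As
$0\le\delta\le1$, the proposition yields
\[
\E_{\rm pr}[\chi\,\delta(c_0,\emptyset)]\le\E_{\rm co}\,\delta(c_0,\emptyset)+3/\sqrt T .
\]
Since $\Delta\le\delta(c_0,\sigma)+\delta(c_0,\emptyset)$, this and \eqref{e:two} give
$\E_{\rm pr}[\chi\Delta]\le(2\sqrt\ell+3)/\sqrt T\le N^{-9}$. This proves \eqref{e:fresh}.

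It remains to replace $\tilde z$ by $z$, whose entries outside $Z$ are correlated with $a$.
Let $\psi$ be the probability that $Z$ is good for $(f_x,\tilde z)$, taken over the new entries
only. It is a function of $x$, $Z$ and the entries of $z$ on $Z$, and \eqref{e:fresh} says that
$\E[\Delta\psi]\le N^{-9}$. Given just these three variables, the entries of $z$ outside $Z$ are
also independent and uniform, so $Z$ is good for $(f_x,z)$ with conditional probability $\psi$.
For $\theta=N^{-4.5}$, the expectation in the lemma is therefore at most
\[
\E[\psi\cdot\one\{\psi<\theta\}]+\E[\Delta\cdot\one\{\psi\ge\theta\}]
\le\theta+N^{-9}/\theta\le N^{-4}.\qedhere
\]
\end{proof}

\subsection{What a real node reveals about its neighbors}

Fix a real node $v$ of some copy. For $X\subseteq[N]\setminus\{v\}$, let $P_X^\Lambda$ be the law
of $(\Gamma_v,M_v)$ given $\Lambda$ when the set of neighbors of $v$ in its copy is set to $X$.

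\begin{lemma}\label{l:node}
For every fixed $X$, we have $\E_\Lambda\tv(P_X^\Lambda,P_\emptyset^\Lambda)\le5N^{-2}$.
\end{lemma}
\begin{proof}
Let $x$ be the ID of $v$. Generate its $j$th pattern $\sigma_j$ by drawing $q^j\in[Q]^T$, a set
$Z_j^+\sim\zeta^+$ and a thinning $Z_j$ of $Z_j^+$. Define $z^j$ and $\Delta_j$ for the $j$th
cloud as in Lemma~\ref{l:cloud}, and let $\chi_j$ indicate that $Z_j$ is good for $(f_x,z^j)$.
Let $\cF$ consist of $\Lambda$ and all the pairs $(q^j,Z_j^+)$. Let $\cF_j$ consist of $\cF$ and
all $Z_{j'}$ with $j'\ne j$. None of these variables depends on $X$.

Let $j^*$ be the first index $j$ for which $Z_j^+$ is stable for $(f_x,z^j)$. It is determined by
$\cF$. Given $x$, the pairs $(z^j,Z_j^+)$ are independent and distributed as in
Lemma~\ref{l:stable}. So $j^*$ fails to exist with probability at most $(1-1/N)^L\le e^{-N}$.

\medskip\noindent\textbf{The message of $v$ alone.}
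For a fixed $j$, let $\eta_j$ be the distance between the laws of $M_v$ given $\cF_j$ for the
neighbor sets $X$ and $\emptyset$. Given $\cF_j$, this message depends only on the thinning $Z_j$.
Pass from $\emptyset$ to $X$ by adding one real neighbor at a time. In one such step, condition
on $x$, on $Z_j^+$, and on the IDs of the neighbors which $v$ already has outside the $j$th
cloud. The ID of the added neighbor and the $d=|Z_j^+|$ entries of $z^j$ on $Z_j^+$ remain
independent and uniform. Hence Proposition~\ref{p:noise} applies to this step.
The variable $d$ is a mixture of binomial variables with parameters $T$ and $p_k\ge1/(2N)$, so
$\E[1/(d+1)]\le2N/T$. There are fewer than $N$ steps, and thus
\begin{equation}\label{e:eta}
\E\eta_j\le N\sqrt{\frac{2N\ell}{\gamma T}}=\sqrt{2\ell}\,N^{-7}\le N^{-6}.
\end{equation}

\noindent\textbf{The message together with the records.}
Condition on $\cF_j$. The records of the clouds other than the $j$th are independent of the pair
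formed by the $j$th record and $M_v$, and their law does not depend on $X$. If $Z_j$ is also
given, then $M_v$ is fixed and the $j$th record has law $\Phi(x,\sigma_j)$. So, for either
neighbor set, the law of this pair is within $\E[\Delta_j\mid\cF_j]$ of the product of $\Phi_0$
and $\law(M_v\mid\cF_j)$. It follows that the two laws of $(\Gamma_v,M_v)$ given $\cF_j$ are at
distance at most
\[
2\,\E[\Delta_j\mid\cF_j]+\eta_j .
\]
If $j^*=j$, stability gives $\E[\Delta_j\mid\cF_j]\le N^{-2}+\E[\chi_j\Delta_j\mid\cF_j]$.

By convexity of total variation distance, we may first condition on $\cF$, and then on $\cF_j$
when $j^*=j$. Using Lemma~\ref{l:cloud} and \eqref{e:eta}, we conclude that
\begin{align*}
\E_\Lambda\tv(P_X^\Lambda,P_\emptyset^\Lambda)
&\le e^{-N}+2N^{-2}+\sum_{j=1}^L\big(2\,\E[\chi_j\Delta_j]+\E\eta_j\big)\\
&\le e^{-N}+2N^{-2}+N^2(2N^{-4}+N^{-6})\le5N^{-2}.\qedhere
\end{align*}
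\end{proof}

\begin{corollary}\label{c:copy}
For each $i\in[W]$, the law of $(G_i,\Lambda,\Pi_i)$ is within $10/N$ of the product of $\mu$ and
$\law(\Lambda,\Pi_i)$.
\end{corollary}
\begin{proof}
The graph $G_i$ is independent of $\Lambda$. Given both, the $N$ pairs $(\Gamma_v,M_v)$ are
independent, with laws $P^\Lambda_{X_v}$. Replace each of these laws by $P_\emptyset^\Lambda$.
By Lemma~\ref{l:node}, the joint law changes by at most $5/N$. It becomes the product of $\mu$
and a distribution which is within $5/N$ of $\law(\Lambda,\Pi_i)$.
\end{proof}

\section{Lower bound for connectivity in the broadcast congested clique}

We now turn an algorithm for $\mathrm{ext}(\mu)$ into an algorithm for $\mu$ with one round
fewer and almost the same capacity. Then we iterate this step.

\subsection{Elimination of one round}

Let $A$ be an $R$-round algorithm for $n$ nodes. The $N$ nodes of an input $G\sim\mu$ will play
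the real nodes of copy $i^*$. They draw the view from public random bits, without regard to $G$,
and so skip the first round of $A$. To continue, each node $v$ needs patterns $S_v$ which agree
with its true neighbors and with the message $M_v$ assigned to it. All nodes must learn these
patterns, since they will simulate the hubs. The patterns are too long to be sent, so $v$ picks
them from a public list and sends their index.

For a given view and a real node $v$ of copy $i^*$, let
$\kappa_v=\law(S_v\mid\Lambda,\Gamma_v)$. A list of $L$ patterns \emph{fits} $v$ if the first
message of $(i^*,v)$, computed from $\Lambda$, $X_v$ and these patterns, is $M_v$. Node $v$ can
check this locally.

Let $S=S^{i^*}$, and let $\cV^-$ be the view without the messages $M_v$ of copy $i^*$.
Let $\omega$ consist of all random choices of Algorithm~\ref{a:extend} except the graph
$G_{i^*}$. Then $\omega$ determines $\cV^-$, $S$, and the neighborhood of every node other than
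the real nodes of copy $i^*$. The simulation is given as Algorithm~\ref{a:reduce}. All laws in
it refer to Extend$(\mu)$. If a step is undefined, because of an improper outcome or a condition
of probability zero, the messages and the answer which depend on it are set to zeros.

\begin{algorithm}[h]
\caption{Reduce$(A)$, as executed by a node $v\in[N]$ with neighbor set $X_v$}\label{a:reduce}
\begin{algorithmic}[1]
\State $m\gets2^{\ell+\lceil2\log N\rceil}$
\State from public bits, draw $\cV$ and then, for each $v'\in[N]$, $m$ independent \emph{candidates} from $\kappa_{v'}$
\State $S_v\gets$ the first candidate of $v$ which fits, or its first candidate if none fits\label{line:pick}
\State \textbf{Round 1:} broadcast the index of $S_v$ and the message of $(i^*,v)$ in round $2$ of $A$
\State from public bits, draw $\omega$ according to $\law(\omega\mid\cV^-,S)$\label{line:rest}
\State using $\omega$, compute the other messages of round $2$ of $A$
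\For{$j=2,\ldots,R-1$}
  \State \textbf{Round $j$:} broadcast the message of $(i^*,v)$ in round $j+1$ of $A$
  \State using $\omega$, compute the other messages of round $j+1$ of $A$
\EndFor
\State return the answer of $A$
\end{algorithmic}
\end{algorithm}

Before Round 1, node $v$ knows the whole first round of $A$ and the whole neighborhood of
$(i^*,v)$, so it can compute its message. After Round 1, all nodes know $S$, so they draw the same
$\omega$. If $R=1$, the answer of $A$ is determined by $\cV$, and nothing is broadcast.

\begin{lemma}\label{l:eliminate}
Let $N$ be large enough, let $\mu$ be a distribution on $\cG_N$, and let $R\ge1$. Suppose that a
deterministic normal $R$-round algorithm of capacity $B\le\log^3N$ errs on connectivity with
probability at most $\varepsilon$ under $\mathrm{ext}(\mu)$. Then some deterministic normal
$(R-1)$-round algorithm of capacity at most $B+\lceil2\log N\rceil$ errs with probability at most
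$\varepsilon+13/N$ under $\mu$.
\end{lemma}
\begin{proof}
Let $A$ be the given algorithm and let $\ell\le B$ be the length of its first messages. Reduce$(A)$
replaces these $\ell$ bits by an index of $\ell+\lceil2\log N\rceil$ bits, which is sent together
with the next message. This gives the claimed number of rounds and capacity.

To bound the error, we compare four distributions of the triple $(\cV,G,S)$. In each of them,
$\cV$ has its true marginal law, and $i$ stands for $i^*$.
\begin{itemize}[noitemsep]
\item[$D_0$:] The triple comes from Extend$(\mu)$, with $G=G_{i}$.
\item[$D_1$:] Given $\cV$, the pair $(G,S)$ is drawn from $\law(G_i,S^i\mid\Lambda,\Pi_i)$.
\item[$D_2$:] Given $\cV$, the graph $G$ is drawn from $\law(G_i\mid\Lambda,\Pi_i)$, and $S$ is
chosen from candidates as in line~\ref{line:pick}.
\item[$D_3$:] The graph $G\sim\mu$ is independent of $\cV$, and $S$ is chosen as in
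line~\ref{line:pick}.
\end{itemize}
The last one is the distribution which arises in Reduce$(A)$.

\medskip\noindent\textbf{From $D_0$ to $D_1$.}
Given $\Lambda$, the triples $(G_i,S^i,\Pi_i)$ for $i\in[W]$ are independent. So, given
$Y=(\Lambda,\Pi_1,\ldots,\Pi_W)$, the pairs $(G_i,S^i)$ are independent, with laws
$\law(G_i,S^i\mid\Lambda,\Pi_i)$. The variable $\Pi_0$ has $T^6\ell$ bits, and
Fact~\ref{f:info}(a) gives
\[
\frac1W\sum_{i=1}^W\MI(G_i,S^i;\Pi_0\mid Y)\le\frac{T^6\ell}{W}=\frac\ell T .
\]
The index $i^*$ affects only the neighborhoods of the connectors and of nodes $1$ and $2$, so it is
independent of all these variables. By Fact~\ref{f:info}(b) and concavity of the square root,
$\tv(D_0,D_1)\le\sqrt{\ell/T}\le1/N$.

\medskip\noindent\textbf{From $D_1$ to $D_2$.}
Given $\Lambda$, the pairs $(S_v,\Gamma_v)$ of copy $i$ are independent of each other and of
$G_i$. Moreover, $M_v$ is a function of $\Lambda$, $X_v$ and $S_v$. Hence, given
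$(\Lambda,\Pi_i,G_i)$, the variables $S_v$ are independent, and $S_v$ has law $\kappa_v$
conditioned on fitting. This is also the law of the first fitting element of an infinite list of
candidates. So $\tv(D_1,D_2)$ is at most the probability that some node has no fitting candidate
among the first $m$.

Let $\pi(M)=\Pr[M_v=M\mid\Lambda,\Gamma_v,X_v]$. A candidate of $v$ fits with probability
$\pi(M_v)$. In $D_2$, the variables $(\Lambda,\Gamma_v,X_v,M_v)$ have their true joint law. Thus
$v$ has no fitting candidate with probability
\[
\E\sum_{M\in\{0,1\}^\ell}\pi(M)(1-\pi(M))^m\le2^\ell/m\le N^{-2}.
\]
It follows that $\tv(D_1,D_2)\le1/N$.

\medskip\noindent\textbf{From $D_2$ to $D_3$.}
Both distributions obtain $S$ from $(\cV,G)$ in the same way. By Corollary~\ref{c:copy},
\[
\tv(D_2,D_3)\le\E\,\tv\big(\law(G_i\mid\Lambda,\Pi_i),\mu\big)\le10/N .
\]

\noindent\textbf{The remaining rounds.}
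In Extend$(\mu)$, the graph $G=G_{i^*}$ is independent of $\omega$. The pair $(\cV^-,S)$ is a
function of $\omega$, and $\cV$ is a function of $(\cV^-,S,G)$. Therefore
\[
\law(\omega\mid\cV,G,S)=\law(\omega\mid\cV^-,S).
\]
So if we start from a triple drawn from $D_0$, line~\ref{line:rest} completes it to a correctly
distributed outcome of Extend$(\mu)$. When this outcome is proper, the simulated messages are
exactly those of $A$ on the resulting graph, and this graph is connected iff $G$ is. By
Proposition~\ref{p:proper}, the error under $D_0$ is at most $\varepsilon+1/N$. Since
$\tv(D_0,D_3)\le12/N$, Reduce$(A)$ errs with probability at most $\varepsilon+13/N$. Some fixed
value of the public bits does at least as well.
\end{proof}

\subsection{Rounds versus total edge capacity}\label{s:iterate}

From now on, $n$ is an arbitrary large integer.

\begin{theorem}\label{t:main}
There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $R\ge1$, the following
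holds. Every $R$-round algorithm in the broadcast congested clique which decides connectivity of
$n$-node graphs with error at most $1/3$, possibly using public random bits, has total edge
capacity at least $\log^3n/C^R$.
\end{theorem}
\begin{proof}
Let $B$ be the capacity, and let $d=660^{R+1}$. We show that $B\ge\log^3n/d^9$, which gives the
theorem with $C=660^{18}$. If $d^3>\log n$, this follows from $B\ge1$. So assume that
$d^3\le\log n$.

Let $N_0=\lfloor n^{1/d}\rfloor$ and $N_{j+1}=N_j^{660}$. Then $N_{R+1}\le n$ and
$\log N_0\ge(\log n)/(2d)\ge\frac12\log^{2/3}n$, so all $N_j$ are large enough for
Lemma~\ref{l:eliminate}. Define a distribution $\mu_0$ on $\cG_{N_0}$ by joining the nodes
$3,\ldots,N_0$ to node $1$, and adding the edge $\{1,2\}$ with probability $1/2$. Let
$\mu_{j+1}=\mathrm{ext}(\mu_j)$. By Fact~\ref{f:normal} and averaging over random bits, there is a
deterministic normal $(R+1)$-round algorithm of capacity at most $3B$ whose error under
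$\mu_{R+1}$ is at most $1/3$.

Suppose that $3B+\log n\le\log^3N_0$. Apply Lemma~\ref{l:eliminate} with
$N=N_R,N_{R-1},\ldots,N_0$. The capacity grows in total by at most
$\sum_{j\le R}\lceil2\log N_j\rceil\le\log n$, so the assumption of the lemma holds each time.
We arrive at a deterministic normal algorithm with no rounds whose error under $\mu_0$ is at most
\[
\frac13+\sum_{j\le R}\frac{13}{N_j}\le\frac13+\frac{26}{N_0}<\frac12 .
\]
The answer of such an algorithm is a constant, so its error is exactly $1/2$. This contradiction
shows that
\[
3B>\log^3N_0-\log n\ge\frac{\log^3n}{8d^3}-\log n\ge\frac{\log^3n}{16d^3},
\]
where the last step uses $d^3\le\log n$ and $\log n\ge16$. Hence $B\ge\log^3n/d^9$.
\end{proof}

An algorithm with bandwidth $b$ has capacity at most $Rb\le2^Rb$. Theorem~\ref{t:main} thus gives
$(2C)^R\ge(\log^3n)/b$.

\begin{corollary}
Deciding connectivity in $\rcast(n,1,b)$ with error at most $1/3$ requires
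$\Omega\big(\log\frac{\log^3n}{b}\big)$ rounds. In particular, it requires $\Omega(\log\log n)$
rounds if $b\le\log^{3-\varepsilon}n$ for a fixed $\varepsilon>0$. The same bounds hold for
algorithms after which the nodes know the connected components or a spanning forest.
\end{corollary}

With public random bits, the sketch of \cite{AGM12} decides connectivity with high probability in
one round with messages of $O(\log^3n)$ bits. It matches Theorem~\ref{t:main} for every constant
$R$.

\begin{corollary}
For every fixed $R\ge1$, the smallest total edge capacity with which connectivity can be decided
in $R$ broadcast rounds, with public random bits and error at most $1/3$, is $\Theta(\log^3n)$.
\end{corollary}

Finally, range $2$ suffices to find the connected components, with high probability, in
$O(\log^*n)$ rounds and with total edge capacity $O(\log n)$ \cite{JN17}. Range $1$ cannot achieve
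either of these bounds without losing the other.

\begin{corollary}
For randomized algorithms of range $1$ which decide connectivity with error at most $1/3$,
capacity $O(\log n)$ forces $\Omega(\log\log n)$ rounds, and $O(\log^*n)$ rounds force capacity at
least $\log^{3-o(1)}n$.
\end{corollary}

\noindent\textit{Remark.}
The one-round bounds of \cite{NY19,Yu21} hold even for the average length of a message. For two or
more rounds it is essential that capacity measures the maximum length. Indeed, if every node
broadcasts two random incident edges, then the expected number of edges between the resulting
components is $O(n)$ \cite{CC26}. These edges can be broadcast in a second round, at an expected
cost of $O(\log n)$ bits for an average node.

\section{Conclusions}

We have proved that $R$ rounds of randomized broadcast communication cannot decide connectivity
with total edge capacity below $\log^3n/2^{O(R)}$. For public random bits and any constant number
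of rounds, this settles the relationship between adaptiveness and capacity up to a constant
factor. At logarithmic bandwidth, it shows that the constant-round algorithms of the unicast
model and the $O(\log^*n)$-round algorithm of range $2$ have no broadcast counterparts.

We have not proved a matching upper bound for growing $R$, and we have made no attempt to optimize
the constant $C$. Each step of our construction raises the number of nodes to a constant power, so
the construction cannot give more than $\Omega(\log\log n)$ rounds. The gadget of
Section~\ref{s:hide} works for an arbitrary distribution of the embedded graph. It would be
interesting to find out which other one-round sketching bounds can be extended to many rounds
in this way.

\section{Appendix}

\subsection{Proof of Fact~\ref{f:normal}}
For $n\ge3$, there are a connected and a disconnected graph in which node $1$ has the same
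neighbors. So some communication is needed, and $B\ge1$. In each round with $\beta_i\ge1$, encode
the messages of length at most $\beta_i$ by strings of exactly $\beta_i+1\le2\beta_i$ bits. Add a
one-bit round in which node $1$ broadcasts the answer. The resulting algorithm is normal, and its
capacity is at most $2B+1\le3B$. To run it on a graph with $n'\le n$ nodes, join imaginary nodes
$n'+1,\ldots,n$ to node $1$. This preserves connectivity. The inputs of the imaginary nodes are
known to everybody, so their messages can be computed locally, with public bits in place of their
private ones.

\subsection{Proof of Fact~\ref{f:info}}
For (a), conditional independence gives
$\MI(\xi_i;h\mid Y)\le\MI(\xi_i;h\mid Y,\xi_1,\ldots,\xi_{i-1})$. By the chain rule, the right sides
add up to $\MI(\xi_1,\ldots,\xi_d;h\mid Y)\le k$. For (b), $\MI(\xi;h\mid Y)$ is the expected
Kullback--Leibler divergence of $\law(h\mid\xi,Y)$ from $\law(h\mid Y)$. By Pinsker's inequality,
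this divergence is at least $2\delta^2$. The last claim follows from $(\E\delta)^2\le\E\delta^2$.

\end{document}
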